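# Optimal Divergences for PAC-Bayesian Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuzborskij et al. (2024) showed that the KL divergence in PAC-Bayesian bounds can be improved upon, and raised the problem of identifying the optimal rate. We solve this problem for losses in $[0,1]$, among all bounds that depend on the training loss and on any collection of data-processing divergences between posterior and prior. We give an explicit bound in terms of the decreasing rearrangement of the density ratio. We then prove, for every distribution of this ratio, that no valid bound is smaller apart from lower-order terms. The resulting rate is tight up to universal constants and can be polynomially smaller than the known rates. For average bounds and for interpolating posteriors, we find the optimum exactly at every sample size. Finally, we show that no single divergence attains the optimal rate, and that the advantage over KL essentially disappears once the posterior is optimized.

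## 1 Introduction

How much should a learning algorithm pay for departing from its prior? Since McAllester (1998), PAC-Bayesian theory has mostly charged the Kullback–Leibler (KL) divergence. This charge comes from the change of measure used in the proofs, and it need not be the smallest one possible. We determine the smallest one.

A *learning problem* consists of a hypothesis space $\mathcal H$ with a prior $\pi$, an instance space $\mathcal Z$ with a distribution $D$, and a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. All spaces are standard Borel. For a sample $S=(z_1,\dots,z_n)\sim D^n$, write
$$\hat L(h)=\frac1n\sum_{i=1}^n\ell(h,z_i),\qquad L(h)=\mathbb E_{z\sim D}\,\ell(h,z).$$
For a posterior $Q\ll\pi$, let $\hat L(Q)$ and $L(Q)$ be the averages over $h\sim Q$, and let $r=\mathrm dQ/\mathrm d\pi$. We denote the binary KL divergence by $\mathrm{kl}(q,p)$ and set $\mathrm{kl}^{-1}(q,c)=\max\{p:\mathrm{kl}(q,p)\le c\}$.

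The standard result is due to Langford and Seeger (2001) and Maurer (2004). For $n\ge8$, with probability at least $1-\delta$, every $Q$ satisfies
$$L(Q)\le \mathrm{kl}^{-1}\Big(\hat L(Q),\frac{\mathrm{KL}(Q\|\pi)+\ln(2\sqrt n/\delta)}{n}\Big).\tag{1}$$
Kuzborskij et al. (2024) proved a high-probability bound of the form
$$L(Q)-\hat L(Q)\lesssim\frac{\mathbb E_\pi\big[|r-1|\sqrt{\ln(1+\kappa^2(r-1)^2)}\big]+\sqrt{\ln(n/\delta)}}{\sqrt n},\tag{2}$$
with $\kappa$ of order $\sqrt n/\delta$. The expectation, called the ZCP divergence, can be far smaller than $\sqrt{\mathrm{KL}}$. Thus (1) is not optimal, and they presented their work as a first step toward the optimal rates. The bound (2) is not optimal either, since it gains nothing from a small training loss. Their variant that does gain from it involves an additional Rényi divergence of order above one.

**Overview and contributions.** Two questions remain: (i) what is the smallest bound that any choice of divergences can give, and (ii) does one divergence attain it?

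In Section 2, we answer (i) exactly for average bounds. Section 3 contains our main result, an explicit PAC-Bayesian bound together with a converse that applies to every valid bound, however it is proved. In Section 4, we derive the optimal rate, answer (ii) in the negative, solve the interpolating case exactly, and study optimized posteriors. Appendix A lists the facts that we use, and Appendix B contains the proofs.

**Related work.** The closest work is that of Kuzborskij et al. (2024). Root-logarithmic functionals like the one in (2) also appear in the generalization bounds of Chu and Raginsky (2023) and the regret bounds of Negrea et al. (2021). Bounds with Rényi and $f$-divergences were developed by Bégin et al. (2016), Alquier and Guedj (2018), Ohnishi and Honorio (2021), Picard-Weibel and Guedj (2022), and Liu et al. (2026). Our upper bound builds on the idea of charging each hypothesis separately, as in the single-draw bounds of Blanchard and Fleuret (2007) and Catoni (2007).

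Foong et al. (2021) and Hellström and Guedj (2024) fix the KL divergence and optimize the function that compares training and population loss, within one proof template. We use their technique of reducing to linear comparisons by convex conjugation. Hypotheses with independent errors, an ingredient of our hard instances, are a classical way of showing that Occam bounds are tight (Langford, 2005). To our knowledge, no earlier converse covers arbitrary divergences at each training loss and each distribution of $r$.

## 2 Average Bounds and the Optimal Divergences

### 2.1 The Profile of a Posterior

The *profile* of $Q$ is the nonincreasing function $\rho_Q$ on $(0,1)$ whose distribution under Lebesgue measure equals that of $r$ under $\pi$. Every nonincreasing probability density on $(0,1)$ is a profile.

Since $r$ is a sufficient statistic, the pairs $(Q,\pi)$ and $(\rho_Q(u)\,\mathrm du,\mathrm du)$ can be obtained from each other by Markov kernels. Hence every divergence that satisfies the data-processing inequality is a function of $\rho_Q$. This includes all $f$-divergences and all Rényi divergences. To optimize over any number of divergences at once, we let bounds depend on the whole profile.

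### 2.2 The Exact Average Bound

For a learning algorithm $S\mapsto Q_S\ll\pi$, define the profile using the distribution of $r(h,S)=(\mathrm dQ_S/\mathrm d\pi)(h)$ under $\pi\otimes D^n$. Let $M_n(q,\rho)$ be the supremum of $\mathbb E L(Q_S)$ over all problems and algorithms with profile $\rho$ and $\mathbb E\hat L(Q_S)\le q$. By definition, this is the smallest valid average bound.

**Theorem 1.** *Let $K_p\sim\mathrm{Bin}(n,p)$. For every $n$, profile $\rho$, and $q\in(0,1)$,*
$$M_n(q,\rho)=\inf_{\lambda\ge0}\inf_{\varphi}\Big\{\lambda q+\int_0^1\varphi^*(\rho(u))\,\mathrm du+\max_{p\in[0,1]}\mathbb E\,\varphi\Big(p-\frac{\lambda K_p}n\Big)\Big\}.$$
*Here, $\varphi$ ranges over the continuous convex functions on $[-\lambda,1]$, and $\varphi^*(t)=\max_{s\in[-\lambda,1]}\{ts-\varphi(s)\}$.*

Up to an additive constant, the integral is an $f$-divergence. The inequality "$\le$" is the usual change of measure. The new content is equality: taken together, the $f$-divergence bounds leave no room for improvement at any $n$. We next turn to high-probability bounds, where we also make the answer explicit.

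## 3 The Near-Optimal PAC-Bayesian Bound

Fix $n$ and $\delta\in(0,1)$. A function $B(q,\rho)$, nondecreasing in $q\ge0$, is a *valid bound* if in every learning problem, with probability at least $1-\delta$,
$$L(Q)\le B(\hat L(Q),\rho_Q)\quad\text{for all }Q\ll\pi.$$
Formally, we require that every event on which this statement fails has probability at most $\delta$.

### 3.1 A Bound in Terms of the Profile

For $\lambda>0$ and $c\ge0$, define
$$\psi_\lambda(c)=\max\{p-\lambda q:\ q,p\in[0,1],\ \mathrm{kl}(q,p)\le c\}.\tag{3}$$
For a function $k:[0,\infty)\to[0,\infty)$, define
$$\Phi_k(q,\rho)=\inf_{\lambda>0}\Big\{\lambda q+\int_0^1\rho(u)\,\psi_\lambda\Big(\frac1n\,k\Big(\ln\frac1{\delta u}\Big)\Big)\mathrm du\Big\}.\tag{4}$$
With $k(x)=x$, a hypothesis whose density ratio ranks at the upper $u$-quantile of the prior is charged $\ln(1/(\delta u))$ nats. The multiplier $\lambda$ accounts for the worst way of distributing the training loss among the ranks. Our main result is that $k(x)=x$ is the right choice up to logarithmic terms in $x$.

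**Theorem 2.** *Let $k^+(x)=x+2\ln(2+x)+3$. Then $\Phi_{k^+}$ is a valid bound.*

By Jensen's inequality, this recovers (1) with $\ln(2\sqrt n)$ replaced by a term of order $\ln(2+\mathrm{KL}+\ln(1/\delta))$; see Appendix B.2.

### 3.2 A Converse for All Valid Bounds

**Theorem 3.** *Let $\delta\le1/4$ and $\varepsilon\in(0,1/2]$, and set*
$$k^-(x)=\max\big\{\tfrac1{20},\ x-6\ln(2+x)-2\ln(1/\varepsilon)-12\big\}.$$
*For every valid bound $B$, every profile $\rho$, and every $q\in(0,1-\varepsilon]$,*
$$B\big(q+\tfrac4n,\rho\big)\ \ge\ q+(1-\varepsilon)\big(\Phi_{k^-}(q,\rho)-q\big).$$

Both $k^+$ and $k^-$ have leading term $x$, and neither depends on $n$. The converse holds for each profile separately, so no bound can do substantially better even on a favored class of posteriors.

The main difficulty is to make the costs $\ln(1/\delta)$ and $\ln(1/u)$ add without losing a constant factor. One rare event on the sample must serve all ranks $u$ simultaneously. This is possible because, for fixed $\lambda$, the Bernoulli pair that attains (3) at a smaller radius is a noisy version of the pair at any larger radius (Lemma 8).

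## 4 Applications

### 4.1 The Optimal Rate

Let $c(h)=\min\{1,(\ln_+r(h)+\ln(1/\delta))/n\}$, and define
$$R(q,\rho_Q)=\mathbb E_Q\,c+\inf_{\tau>0}\Big\{\tau q+\mathbb E_Q\min\Big(\sqrt c,\frac c\tau\Big)\Big\}.\tag{5}$$

**Corollary 4.** *There is a universal constant $C$ such that, for $\delta\le1/4$ and every profile $\rho$:*

1. *$\Phi_{k^+}(q,\rho)\le q+C\,R(q,\rho)$ for all $q\in[0,1]$.*
2. *Every valid bound satisfies $B(q,\rho)\ge q+R(q,\rho)/C$ for all $q\in[C/n,1/2]$.*

Always choosing the second entry of the minimum in (5) gives $\mathbb E_Qc+2\sqrt{q\,\mathbb E_Qc}$, which recovers the rate of (1). Always choosing the first gives order $\mathbb E_Q\sqrt c$, which recovers (2) without its $\ln n$ terms. The optimal rate makes this choice separately for each hypothesis.

To see the gain, fix $\delta$ and take
$$Q_m=(1-m)\pi+m\,\pi(\cdot\,|\,T),\qquad \pi(T)=e^{-n}.\tag{6}$$
For $1/n\le m\le1/2$ and large $n$, we have $c\asymp1$ on $T$ and $c\asymp1/n$ elsewhere. Hence $R\asymp m+\sqrt{q/n}$, while $\mathrm{KL}(Q_m\|\pi)\asymp mn$. With $m=n^{-3/4}$ and $q=n^{-1/2}$, the certified gaps have the following orders.

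| Bound | Certified gap |
|---|---|
| ZCP bound (2) | at least $n^{-1/2}$ |
| KL bound (1) | $n^{-5/8}$ |
| Theorem 2 (optimal) | $n^{-3/4}$ |

### 4.2 No Single Divergence Is Optimal

The family indexed by $\lambda$ in (4) cannot be replaced by one divergence, even one that depends on $n$.

**Corollary 5.** *Fix $\delta\le1/4$. Let $\mathsf D$ be any real-valued function of the profile, and let $b(q,\mathsf D(\rho))$ be a valid bound, with $b$ nondecreasing in both arguments. For all large $n$, there are $q$ and $\rho$ such that*
$$b(q,\mathsf D(\rho))-q\ \ge\ \frac{n^{1/6}}{C_\delta}\big(\Phi_{k^+}(q,\rho)-q\big)>0,$$
*where $C_\delta$ depends only on $\delta$.*

### 4.3 Interpolating Posteriors

At zero training loss, all slack can be removed. Define
$$V_n(\rho)=\inf\Big\{\int_0^1\rho\,t\,\mathrm du:\quad t:(0,1)\to(0,1]\text{ measurable},\ \int_{\{\rho>0\}}t^{-n}\,\mathrm du\le1\Big\}.$$

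**Theorem 6.** *Let $n\ge1$ and $\delta\in(0,1)$. The bound that equals $1-\delta^{1/n}V_n(\rho)$ at $q=0$ and $1$ elsewhere is valid. Every valid bound satisfies $B(0,\rho)\ge1-\delta^{1/n}V_n(\rho)$ for all $\rho$.*

*In particular, with probability at least $1-\delta$, every $Q$ with $\hat L(Q)=0$ satisfies*
$$L(Q)\le1-\exp\Big(-\frac{D_{n/(n+1)}(Q\|\pi)+\ln(1/\delta)}n\Big),\tag{7}$$
*where $D_\alpha=(\alpha-1)^{-1}\ln\mathbb E_\pi r^\alpha$ is the Rényi divergence. If $r\ge1$ holds $Q$-almost surely, then (7) is exactly optimal.*

Since its order is below one, the divergence in (7) never exceeds KL.

### 4.4 Optimized Posteriors

One often chooses the posterior by minimizing the bound. In that use, the KL divergence already suffices.

**Corollary 7.** *Let $B,\delta,\varepsilon,k^-$ be as in Theorem 3. For every sample and every $Q$ with $0<\hat L(Q)\le1-\varepsilon$, there is a conditioned prior $Q'=\pi(\cdot\,|\,T)$ such that*
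$$B\big(\hat L(Q)+\tfrac4n,\rho_Q\big)\ge\varepsilon\hat L(Q')+(1-\varepsilon)\,\mathrm{kl}^{-1}\Big(\hat L(Q'),\frac{k^-\big(\mathrm{KL}(Q'\|\pi)+\ln(1/\delta)\big)}n\Big).$$

Thus, other divergences can greatly improve the certificate of a given posterior. They can improve the best certificate over all posteriors only through the slack in Theorem 3 and the logarithmic term in (1).

## 5 Discussion and Outlook

We have characterized what the training loss and the divergences from a prior can certify for bounded losses. The characterization is exact for average bounds and at zero training loss. In the general high-probability case, the coefficient of $\ln(2+x)$ is not determined, and Theorem 3 does not cover training losses in $(0,4/n]$.

Bounds that use further information lie outside our converse. Examples are bounds based on the empirical variance, and transport bounds that exploit the geometry of $\mathcal H$ (Beck et al., 2026). It would be interesting to find the corresponding optima there and for unbounded losses.

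## A Useful Facts

**(F1) Bounded variables.** Fix $h$ and let $p=L(h)$. For $t>0$,
$$\mathbb P\big(\hat L(h)\le p,\ n\,\mathrm{kl}(\hat L(h),p)\ge t\big)\le e^{-t}$$
(Hoeffding, 1963, Thm. 1). For convex $f$, we have $\mathbb Ef(\hat L(h))\le\mathbb Ef(K_p/n)$ (Maurer, 2004, Lemma 3).

**(F2) Rearrangement.** If $f,g\ge0$ have nonincreasing rearrangements $f^\downarrow,g^\downarrow$ under $\pi$, then $\mathbb E_\pi[fg]\le\int_0^1f^\downarrow g^\downarrow$ (Hardy et al., 1952).

**(F3) Binomial lower tails.** Let $\gamma(y)=\mathbb P(\mathcal N(0,1)\ge\sqrt{2y})$. For $0\le s\le p<1$,
$$\mathbb P\big(\mathrm{Bin}(m,p)\le\lceil ms\rceil\big)\ge\gamma\big(m\,\mathrm{kl}(s,p)\big).$$
Indeed, Zubkov and Serov (2013) show for integers $0<i<m$ that $\mathbb P(\mathrm{Bin}(m,p)\le i)$ is at least the standard normal distribution function at $\mathrm{sgn}(i-mp)\sqrt{2m\,\mathrm{kl}(i/m,p)}$. The cases $i\in\{0,m\}$ are immediate. The Mills ratio bound of Birnbaum (1942) and the Chernoff bound give
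$$\frac{e^{-y}}{4\sqrt{2+y}}\le\gamma(y)\le e^{-y}.$$

**(F4) The binary KL divergence.** The function $\mathrm{kl}$ is jointly convex and lower semicontinuous. For $q\le p$,
$$\max\Big\{2(p-q)^2,\frac{(p-q)^2}{2p}\Big\}\le\mathrm{kl}(q,p)\le\frac{(p-q)^2}{p(1-p)}.$$
Consequently, $\mathrm{kl}(q,p)\le c$ implies $p\le2q+2c$ and $p-q\le2\sqrt{qc}+2c$.

**(F5) The gap function.** For a random variable $c\ge0$, let
$$G(q;c)=\inf_{\lambda>0}\{\lambda q+\mathbb E\psi_\lambda(c)\}-q.$$
By (3), if $s,p$ are random variables with $\mathrm{kl}(s,p)\le c$ and $\mathbb Es=q$, then $G(q;c)\ge\mathbb E[p-s]$. In particular, $G\ge0$. Moreover, $G$ is nondecreasing in $c$ and concave in $q\in[0,1]$. Therefore $G(\theta q;c)\ge\theta G(q;c)$ for $\theta\in[0,1]$.

Throughout Appendix B, $U$ has density $\rho$ and $X=\ln(1/(\delta U))$. Thus $\Phi_k(q,\rho)=q+G(q;k(X)/n)$.

## B Proofs

### B.1 Proofs for Section 2

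**Proof of Theorem 1.** The Fenchel–Young inequality gives $r\,(L-\lambda\hat L)\le\varphi^*(r)+\varphi(L-\lambda\hat L)$. Integrating against $\pi\otimes D^n$ and applying (F1) proves "$\le$".

For the reverse inequality, consider all triples $(W,P,K)$ in which $W$ is uniform on $(0,1)$, $P\in[0,1]$, and $K\,|\,P\sim\mathrm{Bin}(n,P)$. Let $\mathcal A$ be the set of resulting pairs
$$\big(\mathbb E[\rho(W)K/n],\ \mathbb E[\rho(W)P]\big).$$
Mixing joint laws shows that $\mathcal A$ is convex, and it contains $(0,0)$. Hence $a(q)=\sup\{p':(q',p')\in\mathcal A,\ q'\le q\}$ is concave, nondecreasing, and continuous on $(0,1)$.

*(i) Achievability.* Take a triple that gives $(q',p')$ with $q'<q$. We may write $W=w(P,K,v)$, with $w$ measurable and $v$ an independent uniform variable.

Let $D$ be uniform on $\{1,\dots,N\}$. A hypothesis is $(P,g,v)$, where $g\in\{0,1\}^N$ has independent $\mathrm{Bern}(P)$ entries given $P$. Its loss at $z$ is $g(z)$. Set $r=\rho(w(P,n\hat L(g),v))$ if the sample points are distinct, and $r=\rho(v)$ otherwise.

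For every sample, $r$ is a density with profile $\rho$. For distinct points, $\hat L(Q_S)=q'$ and $L(Q_S)\ge p'-n/N$, because the unobserved entries of $g$ keep their conditional law given $P$. Letting $N\to\infty$ and using continuity of $a$ gives $M_n(q,\rho)\ge a(q)$.

*(ii) Duality.* Let $\lambda\ge0$ be a supergradient of $a$ at $q$. Then
$$a(q)\ge\lambda q+\sup_{(q',p')\in\mathcal A}(p'-\lambda q').$$
Fix a law $\mu$ for $P$, and let $F$ be the distribution function of $Y=P-\lambda K/n$. Couple $W$ so that $Y=F^{-1}(1-W)$. For $M>0$, put $\rho_M=\min(\rho,M)$, with $\rho_M(0)=M$ and $\rho_M(1)=0$, and let
$$\varphi(s)=\int_{-\lambda}^s\rho_M(1-F(t))\,\mathrm dt.$$
This function is convex, and $\rho_M(W)$ is a subgradient at $Y$. Thus $\varphi^*(\rho_M(W))+\varphi(Y)=\rho_M(W)Y$. Also, $\varphi^*(\rho)\le\varphi^*(\rho_M)+\rho-\rho_M$. Letting $M\to\infty$ gives
$$\sup_{\mathcal A}(p'-\lambda q')\ge\sup_\mu\inf_\varphi\Big\{\int_0^1\varphi^*(\rho)\,\mathrm du+\int\mathbb E\varphi(p-\lambda K_p/n)\,\mu(\mathrm dp)\Big\}.$$
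The objective is affine and weakly continuous in $\mu$, which ranges over a compact convex set. It is convex and continuous in $\varphi$ under the supremum norm. Sion's (1958) minimax theorem exchanges the supremum and infimum, which completes the proof. ∎

### B.2 Proofs for Section 3

**Proof of Theorem 2.** Let $y(h)=n\,\mathrm{kl}(\hat L(h),L(h))$ if $\hat L(h)\le L(h)$, and $y(h)=0$ otherwise. By (F1), Markov's inequality, and a union bound, with probability at least $1-\delta$,
$$\pi(y\ge i)\le i(i+1)e^{-i}/\delta\quad\text{for all integers }i\ge1.$$
Fix $u$, and put $x=\ln(1/(\delta u))$ and $i=\lfloor k^+(x)\rfloor$. Since $k^+(x)+\frac12\le e(2+x)$,
$$\ln(i(i+1))\le2\ln(2+x)+2\le i-x.$$
Hence $\pi(y\ge i)\le u$, so that $y^\downarrow(u)\le k^+(x)$.

By (3), $L(h)-\lambda\hat L(h)\le\psi_\lambda(y(h)/n)$ for all $h$ and $\lambda$. The function $\psi_\lambda$ is nonnegative and nondecreasing. Multiply by $r$, apply (F2), and take the infimum over $\lambda$. ∎

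*Comparison with (1).* Both $\psi_\lambda$ and $k^+$ are concave. Biconjugation of the concave function $\mathrm{kl}^{-1}(\cdot,c)$ gives $\inf_\lambda\{\lambda q+\psi_\lambda(c)\}=\mathrm{kl}^{-1}(q,c)$. Therefore
$$\Phi_{k^+}(q,\rho)\le\mathrm{kl}^{-1}\big(q,k^+(\mathbb EX)/n\big).$$
With $e_0=\mathbb E\ln(1/U)$, the Donsker–Varadhan inequality yields $\theta e_0\le\mathrm{KL}-\ln(1-\theta)$ for $\theta\in(0,1)$. Taking first $\theta=1/2$ and then $\theta=e_0/(1+e_0)$ shows that $e_0\le\mathrm{KL}+1+\ln(3+2\,\mathrm{KL})$.

The converse rests on the following structural lemma.

**Lemma 8.** *Let $\lambda>0$.*

*(a) For $c>0$, the maximum in (3) is attained at a unique point $(q,p)$, and $0<q<p<1$ and $\mathrm{kl}(q,p)=c$. The coordinate $q$ is continuous in $\lambda$, with limits $1$ as $\lambda\to0$ and $0$ as $\lambda\to\infty$.*

*(b) Let $(q,p)$ and $(q_0,p_0)$ be the maximizers for radii $c>c_0>0$. There are $0<\beta<\alpha<1$, $\alpha'\in(0,\alpha)$, and $\beta'\in(0,\beta)$ such that*
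$$p=p_0\alpha+(1-p_0)\beta,\qquad q=q_0\alpha'+(1-q_0)\beta',$$
$$c-c_0=q_0\,\mathrm{kl}(\alpha',\alpha)+(1-q_0)\,\mathrm{kl}(\beta',\beta).$$

*(c) These maximizers satisfy $p-q\le(c/c_0)(p_0-q_0)$ and $p\le2(c/c_0)p_0$.*

*Proof.* The feasible set is compact. The point $(0,1-e^{-c})$ shows that the maximum is positive. For $\lambda<1$, the point $(1-s,1-\lambda s/2)$ with $s$ small shows that it exceeds $1-\lambda$. Every maximizer therefore has $q<p$, and then $p<1$ because $\mathrm{kl}(q,1)=\infty$.

Also $q>0$. Otherwise, moving from $(0,p)$ to $(s,p+2\lambda s)$ would increase the objective while changing $\mathrm{kl}$ by $s\ln s+O(s)<0$. So every maximizer lies in the open square, and the constraint is active.

Write $a=q/p<1$ and $b=(1-q)/(1-p)>1$. These determine the point, since $p=(b-1)/(b-a)$. The gradient of $\mathrm{kl}$ is $(\ln(a/b),\,b-a)$, so the Lagrange condition reads
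$$\lambda=\frac{\ln(b/a)}{b-a}=\int_0^1\frac{\mathrm dt}{(1-t)a+tb}.$$
The integral is strictly decreasing in both $a$ and $b$. Hence any two distinct maximizers with the same $\lambda$, whatever their radii, can be labeled so that
$$a<a_0<1<b_0<b.$$

For such a pair, set $\alpha=(b-a_0)/(b-a)$ and $\beta=(b-b_0)/(b-a)$. Draw $\xi\sim\mathrm{Bern}(p_0)$. Then draw $\zeta\sim\mathrm{Bern}(\alpha)$ if $\xi=1$, and $\zeta\sim\mathrm{Bern}(\beta)$ otherwise. Since $p_0a_0+(1-p_0)b_0=1$, we have $\mathbb E\zeta=p$.

Reweight this joint law by $a$ on $\{\zeta=1\}$ and by $b$ on $\{\zeta=0\}$. Under the new law, $\zeta$ has mean $q$ and $\xi$ has mean $q_0$. The conditional means of $\zeta$ become $\alpha'=\alpha a/a_0<\alpha$ and $\beta'=\beta a/b_0<\beta$. The KL divergence of the new law from the old one is $\mathrm{kl}(q,p)$, so the chain rule gives
$$\mathrm{kl}(q,p)=\mathrm{kl}(q_0,p_0)+q_0\,\mathrm{kl}(\alpha',\alpha)+(1-q_0)\,\mathrm{kl}(\beta',\beta)>\mathrm{kl}(q_0,p_0).$$
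This proves uniqueness and (b). Uniqueness and compactness imply continuity in $\lambda$. As $\lambda\to\infty$, we have $q\le1/\lambda\to0$. As $\lambda\to0$, we have $p\ge1-\lambda\to1$, and $\mathrm{kl}(q,p)\le c$ forces $q\to1$.

For (c), let $\chi(t)=t\ln t-t+1$. Then
$$c=p\chi(a)+(1-p)\chi(b)=(p-q)\Big(\frac{\chi(a)}{1-a}+\frac{\chi(b)}{b-1}\Big).$$
By convexity of $\chi$, both fractions grow as $[a,b]$ expands, which proves the first inequality. The second is trivial if $p_0\ge1/2$. Otherwise,
$$(1-p_0)\chi(b_0)\le\frac{(p_0-q_0)^2}{2(1-p_0)}\le\frac{(p_0-q_0)^2}{2p_0}\le p_0\chi(a_0).$$
Thus $c_0\le2p_0\chi(a_0)$, whereas $c\ge p\chi(a)\ge p\chi(a_0)$. ∎

**Proof of Theorem 3.** We construct a problem in which, with probability greater than $\delta$, some posterior has profile exactly $\rho$ and the required losses.

*(i) Parameters.* Define $y_0$ by $\gamma(y_0)=3\delta/2$. Since $\gamma(1/20)>3/8$, (F3) gives
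$$\tfrac1{20}\le y_0\le\ln\tfrac1\delta,\qquad y_0\ge\ln\tfrac1\delta-\ln6-\tfrac12\ln(2+y_0).$$
Put $\eta=\varepsilon^2/(400(1+y_0))$ and $c_0=y_0/n$. For $j\ge1$, let
$$I_j=(e^{-j},e^{1-j}],\qquad m_j=\int_{I_j}\rho,\qquad w_j=\frac{\eta}{(j+1)^3},$$
$$d_j=j-1-\ln\frac{16(j+2)}{w_j},\qquad c_j=\frac{y_0+\max(d_j,0)}n.$$
Call $j$ *active* if $d_j>0$. Level $1$ is inactive. We have
$$\sum_j(j+1)w_j\le\eta,\qquad c_j/c_0\le20(j+1).\tag{8}$$
If $U\in I_j$, then $\ln(1/U)\le j\le X$ and $y_0\le X$. Substitution gives
$$y_0+d_j\ge X-5.5\ln(2+X)-2\ln(1/\varepsilon)-1-\ln38400,$$
and hence $nc_j\ge k^-(X)$.

Let $q'=q/(1+160\eta)$. By Lemma 8(a) and dominated convergence, there is a $\lambda$ whose maximizers $(q_j,p_j)$ at the radii $c_j$ satisfy $\sum_{j\ge1}m_jq_j=q'$. For inactive $j$, we have $(q_j,p_j)=(q_0,p_0)$. Using this $\lambda$ in the infimum that defines $G$, and then (F5), we obtain
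$$\Gamma:=\sum_{j\ge1}m_j(p_j-q_j)\ \ge\ G\big(q';k^-(X)/n\big)\ \ge\ (1-160\eta)\,G\big(q;k^-(X)/n\big).\tag{9}$$

*(ii) The learning problem.* Let $\mathcal Z=\{0,1\}\times\{1,\dots,N\}$, with $D=\mathrm{Bern}(p_0)\otimes\mathrm{Unif}$. Let $A$ be the set of points with first coordinate $1$. A hypothesis consists of a level, a table $g\in\{0,1\}^{\mathcal Z}$, and two auxiliary coordinates $v,v'$. Its loss at $z$ is $g(z)$.

Under the prior, $v$ and $v'$ are independent uniform variables, and the level and table are drawn as follows.

- Each active level $j$ has mass $w_j$. Its table has a law $\pi_j$ with independent entries, which are $\mathrm{Bern}(\alpha_j)$ on $A$ and $\mathrm{Bern}(\beta_j)$ off $A$. The parameters come from Lemma 8(b) with radii $c_j>c_0$.
- Level $0$ has the remaining mass, and its table is $\mathbf 1_A$.

Let $\mathcal E$ be the event that the sample points are distinct and at most $\lceil nq_0\rceil$ of them lie in $A$. By (F3), $\mathbb P(\mathcal E)\ge3\delta/2-n^2/N>\delta$ for large $N$. Fix a sample in $\mathcal E$.

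*(iii) Each active level contains enough overfitting tables.* Let $T_j=\{g:\hat L(g)\le q_j+3/n\}$. Select $n_2=n-\lceil nq_0\rceil$ sample points outside $A$, and then $n_1=\lfloor nq_0\rfloor$ of the others. At most one point remains.

Since $\beta_j<\alpha_j$, the variable $n\hat L(g)$ under $\pi_j$ is stochastically dominated by the independent sum $\mathrm{Bin}(n_1,\alpha_j)+\mathrm{Bin}(n_2,\beta_j)+1$. By Lemma 8(b),
$$\lceil n_1\alpha_j'\rceil+\lceil n_2\beta_j'\rceil+1\le nq_j+3,\qquad n_1\mathrm{kl}(\alpha'_j,\alpha_j)+n_2\mathrm{kl}(\beta'_j,\beta_j)\le d_j.$$
Applying (F3) to both binomials yields
$$w_j\,\pi_j(T_j)\ge\frac{w_je^{-d_j}}{16(j+2)}=e^{1-j}>|I_j|.$$

*(iv) The posterior.* For active $j$, let $H_j$ consist of the level-$j$ hypotheses with $g\in T_j$ and $v\le v_j$. By (iii), we can choose $v_j$ so that $\pi(H_j)=|I_j|$. The remaining hypotheses on active levels form a set $H'$ of prior mass
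$$\omega=\sum_{j\text{ active}}(w_j-|I_j|)\in(0,\eta].$$
Assign the interval $I_j$ to $H_j$, the interval $(1-\omega,1)\subset I_1$ to $H'$, and the rest of $(0,1)$ to level $0$. Each piece receives a set whose length equals its prior mass. On each piece, use $v'$ to generate a number $u$ uniformly from the assigned set. Then $u$ is uniform under $\pi$, so $r=\rho(u)$ defines a posterior $Q$ with profile $\rho$.

Let $\bar\rho$ be the average of $\rho$ over $(1-\omega,1)$. Since $\rho$ is nonincreasing, $\bar\rho\le\min(1,2m_1)$, and $\bar\rho|I_j|\le m_j$ for active $j$. Under $Q$, the table is a mixture of the following components, where $j$ ranges over the active levels.

| Component | Weight | Nominal training loss | Nominal population loss |
|---|---|---|---|
| $\pi_j$ conditioned on $T_j$ | $m_j-\bar\rho\,\lvert I_j\rvert$ | $q_j$ | $p_j$ |
| $\pi_j$ | $\bar\rho\,w_j$ | $p_j$ | $p_j$ |
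| $\mathbf 1_A$ | $\sum_{i\text{ inactive}}m_i-\bar\rho\,\omega$ | $q_0$ | $p_0$ |

Each actual training loss exceeds its nominal value by at most $3/n$. For the second row, this holds because the actual value is at most $q_0\alpha_j+(1-q_0)\beta_j+1/n\le p_j+1/n$. Each actual population loss is at least its nominal value minus $n/N$, because conditioning on $T_j$ affects only the sampled entries. Writing $\tilde q$ and $\tilde p$ for the weighted nominal losses, we obtain
$$\hat L(Q)\le\tilde q+3/n,\qquad L(Q)\ge\tilde p-n/N.$$

*(v) Estimating the nominal losses.* By Lemma 8(c) and (8),
$$\tilde p-\tilde q=\Gamma-\bar\rho\Big(\omega(p_0-q_0)+\sum_{j\text{ active}}|I_j|(p_j-q_j)\Big)\ge\Gamma-40\eta\,m_1(p_0-q_0)\ge(1-40\eta)\Gamma.$$
Lemma 8(c) and (F4) also give
$$p_j\le4(c_j/c_0)q_0+4c_j\le(j+1)\big(80q_0+4(1+y_0)/n\big).$$
Since $m_1q_0\le q'$, it follows that
$$-\eta\le\tilde q-q'\le\bar\rho\sum_{j\text{ active}}w_jp_j\le160\eta q'+1/n.$$
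Therefore $q-161\eta\le\tilde q\le q+1/n$.

*(vi) Conclusion.* If $\tilde q<q$, replace $\ell$ by $t+(1-t)\ell$, where $t=(q-\tilde q)/(1-\tilde q)\le161\eta/\varepsilon$. The number $t$ does not depend on the sample. The replacement makes the nominal training loss equal to $q$ and multiplies the nominal gap by $1-t$.

In either case, every sample in $\mathcal E$ admits a posterior with profile $\rho$ and $\hat L(Q)\le q+4/n$. By (9), it satisfies
$$L(Q)\ge q+(1-361\eta/\varepsilon)\,G\big(q;k^-(X)/n\big)-n/N.$$
Since $\mathbb P(\mathcal E)>\delta$, the right-hand side is at most $B(q+4/n,\rho)$. Finally, $361\eta/\varepsilon\le\varepsilon$, and we let $N\to\infty$. ∎

### B.3 Proofs for Section 4

**Proof of Corollary 4.** For a random variable $c\ge0$, put $\bar c=\min(1,c)$ and
$$\mathcal R(q;c)=\mathbb E\bar c+\inf_{\tau>0}\big\{\tau q+\mathbb E\min(\sqrt{\bar c},\bar c/\tau)\big\}.$$
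This is nondecreasing in $c$. It is also subadditive, as one sees by taking $\tau=\tau_1+\tau_2$. Moreover, $\mathcal R(q;1/n)\ge1/n+\sqrt{q/n}$.

*(i) Comparing $G$ and $\mathcal R$.* By (F4), $\psi_{1+\tau}(c)\le\min\{1,\sqrt c,\,c/\tau+2c\}$. Hence $G\le2\mathcal R$.

Conversely, suppose that $c>0$ and $0<q\le1/2$. Choose $\tau$ so that $s=\min(3/4,\bar c/\tau^2)$ has mean $q$, and put $p=s+(\sqrt{s\bar c}+\bar c)/16$. Then $(s+\bar c)/16\le p\le7/8$, and (F4) gives $\mathrm{kl}(s,p)\le\bar c$. We have both
$$\sqrt{s\bar c}\ge\tau s\qquad\text{and}\qquad\sqrt{s\bar c}\ge\tfrac12\min(\sqrt{\bar c},\bar c/\tau).$$
Thus (F5) yields $G\ge\mathcal R/48$.

*(ii) Replacing the rank by the density ratio.* The variable $\iota=\ln\rho(U)$ has the law of $\ln r$ under $Q$. Since $u\rho(u)\le1$, we have $\iota_+\le\ln(1/U)$, so $R(q,\rho)\le\mathcal R(q;X/n)$.

In the other direction, $\ln(1/U)\le2\iota_++2\xi$ with $\xi=(\frac12\ln(1/U)-\iota)_+$. The inequality $t_+\le e^{t-1}$ gives
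$$\mathbb E\xi\le e^{-1}\int_0^1u^{-1/2}\,\mathrm du<1.$$
Consequently, $\mathcal R(q;\xi/n)\le1/n+2\sqrt{q/n}\le2R(q,\rho)$. By subadditivity, $\mathcal R(q;X/n)\le6R(q,\rho)$.

*(iii) Conclusion.* Take $\varepsilon=1/2$. On $x\ge\ln4$, both $k^+(x)$ and $k^-(x)$ are within universal constant factors of $x$. Part 1 follows from (i) and (ii).

For $8/n\le q\le1/2$, apply Theorem 3 at $q-4/n\ge q/2$. Together with (F5), (i), and (ii), it gives
$$B(q,\rho)\ge q-4/n+\kappa_0R(q,\rho)$$
for a universal $\kappa_0>0$. Since $R\ge\sqrt{q/n}$, the term $4/n$ is absorbed when $q\ge C/n$ and $C$ is large enough. ∎

**Proof of Corollary 5.** Let $\rho_1$ be the profile of (6) with $m=n^{-1/2}$. Let $\rho_2$ be the uniform density on $(0,\exp(-n^{1/3}))$. Then
$$R(q,\rho_1)\asymp n^{-1/2},\qquad R(q,\rho_2)\asymp n^{-2/3}+\sqrt q\,n^{-1/3}.$$
Suppose that $\mathsf D(\rho_1)\ge\mathsf D(\rho_2)$, and take $q=1/2$. By Corollary 4,
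$$b(q,\mathsf D(\rho_1))-q\ge b(q,\mathsf D(\rho_2))-q\gtrsim n^{-1/3},$$
whereas $\Phi_{k^+}(q,\rho_1)-q\asymp n^{-1/2}$.

Otherwise, take $q=n^{-2/3}$. The same argument gives $b(q,\mathsf D(\rho_2))-q\gtrsim n^{-1/2}$, whereas $\Phi_{k^+}(q,\rho_2)-q\asymp n^{-2/3}$. ∎

**Proof of Theorem 6.** *(i) Validity.* Suppose that the bound fails throughout an event $\mathcal E$ with $\mathbb P(\mathcal E)>\delta$. Let $s(h)=\mathbb P(\hat L(h)=0\,|\,\mathcal E)$. Since $\mathbb P(\hat L(h)=0)\le(1-L(h))^n$,
$$1-L(h)\ge(\delta s(h))^{1/n}.$$
With the convention $0/0=0$, Tonelli's theorem shows that $\int\mathbf 1\{\hat L=0\}/s\,\mathrm d\pi$ has conditional mean at most $1$ given $\mathcal E$. Fix a sample in $\mathcal E$ for which this integral is at most $1$.

Any posterior with $\hat L(Q)=0$ then satisfies $\int_{\{r>0\}}s^{-1}\,\mathrm d\pi\le1$. By conditional Jensen, $t=\mathbb E_\pi[s^{1/n}\,|\,r]$, viewed as a function of the profile on $\{\rho_Q>0\}$, is feasible for $V_n(\rho_Q)$. Hence
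$$1-L(Q)\ge\delta^{1/n}\,\mathbb E_\pi[rt]\ge\delta^{1/n}V_n(\rho_Q).$$
This contradicts failure at the chosen sample.

*(ii) Optimality.* Fix a feasible $t$ and $\delta'\in(\delta,1)$. Use the instance space from the proof of Theorem 3, now with $D(A)=1-(\delta')^{1/n}$. The prior draws $u\in\{\rho>0\}$ with density $t(u)^{-n}$ and puts any remaining mass on a dummy hypothesis. Given $u$, the table equals $1$ on $A$ and has independent $\mathrm{Bern}(1-t(u))$ entries elsewhere.

For large $N$, with probability greater than $\delta$, the sample avoids $A$ and has distinct points. On this event, a table with index $u$ has zero training loss with probability exactly $t(u)^n$. Set $r=\rho(u)\mathbf 1\{\hat L=0\}$, with $r=0$ on the dummy. This posterior has profile $\rho$ and zero training loss, and
$$1-L(Q)\le(\delta')^{1/n}\int\rho\,t\,\mathrm du+n/N.$$
Let $N\to\infty$ and $\delta'\downarrow\delta$, and optimize over $t$.

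*(iii) The Rényi form.* With $\alpha=n/(n+1)$, Hölder's inequality gives, for feasible $t$,
$$\int\rho^\alpha=\int_{\{\rho>0\}}(\rho t)^\alpha(t^{-n})^{1-\alpha}\le\Big(\int\rho t\Big)^\alpha.$$
Thus $V_n(\rho)\ge(\int\rho^\alpha)^{1/\alpha}=e^{-D_\alpha/n}$, which proves (7). Equality holds for $t=(\int\rho^\alpha)^{1/n}\rho^{-1/(n+1)}$ on $\{\rho>0\}$. This choice is at most $1$, and therefore feasible, when $\rho\ge1$ on its support. ∎

**Proof of Corollary 7.** For $t\ge0$, let $T_t=\{r>t\}$ and $\nu(\mathrm dt)=\pi(T_t)\,\mathrm dt$. Then $\nu$ is a probability measure, and $Q_t=\pi(\cdot\,|\,T_t)$ is defined for $\nu$-almost every $t$. The layer-cake formula gives
$$Q=\int Q_t\,\nu(\mathrm dt),\qquad\rho_Q=\int\rho_{Q_t}\,\nu(\mathrm dt).$$
On the support of $\rho_{Q_t}$, we have $\ln(1/u)\ge\mathrm{KL}(Q_t\|\pi)$. Put $c_t=k^-(\mathrm{KL}(Q_t\|\pi)+\ln(1/\delta))/n$. Since $k^-$ is nondecreasing,
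$$\Phi_{k^-}(\hat L(Q),\rho_Q)\ge\inf_{\lambda>0}\int\big(\lambda\hat L(Q_t)+\psi_\lambda(c_t)\big)\,\nu(\mathrm dt)\ge\int\mathrm{kl}^{-1}(\hat L(Q_t),c_t)\,\nu(\mathrm dt).$$
By Theorem 3, $B(\hat L(Q)+4/n,\rho_Q)$ is at least the $\nu$-average of
$$\varepsilon\hat L(Q_t)+(1-\varepsilon)\,\mathrm{kl}^{-1}(\hat L(Q_t),c_t).$$
Take $Q'=Q_t$ for a value of $t$ at which this expression is at most its average. ∎
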